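# RECOURSE LOWER BOUNDS FOR DYNAMIC HIERARCHICAL CLUSTERING OF WEIGHTED WELL-CLUSTERED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent algorithm (Anonymous, 2027) maintains, in $O(1)$ time per update, a tree whose Dasgupta cost is within $O(k/\phi)$ of the optimum on weighted graphs with $k$ clusters of inner conductance $\phi$. We prove two unconditional limits on improving this result. Both concern graphs with polynomially bounded integer weights and algorithms that store the tree explicitly.

First, the dependence on $\phi$ cannot be removed with subpolynomial update time. For every large constant $\alpha$ there is a constant $\phi>0$ such that maintaining an $\alpha$-approximate tree on a single cluster of conductance $\phi$ takes $n^{\Omega(1/(\alpha\log\alpha)^2)}$ amortized pointer changes per update. This holds even for randomized algorithms that have unlimited computation and know all updates in advance.

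Second, the linear dependence on $k$ is optimal for constant update time. For large $k$ and $n\ge k^5$, an online algorithm with ratio $10^{-6}k$ on $k$ clusters of inner conductance $1/3$ makes $\Omega(\log n/\log k)$ amortized pointer changes.

## 1 INTRODUCTION

Hierarchical clustering (HC) describes a similarity graph by a binary tree of nested vertex sets. The cost function of Dasgupta (2016) gives a standard way to compare such trees. When the graph changes, one would like to keep the cost low by repairing the tree locally.

Anonymous (2027) showed that very little repair is needed on well-clustered graphs. Their algorithm, BCA, looks only at vertex degrees and spends $O(1)$ time on an update. If the graph splits into $k$ clusters of inner conductance at least $\phi$, its tree is $O(k/\phi)$-approximate. Since BCA ignores almost everything about the graph, one might expect a more careful algorithm to avoid the factors $k$ and $1/\phi$ at a modest cost in time. In this paper we show that, for explicitly stored trees on weighted graphs, the factor $k$ cannot be improved in constant time, and some dependence on $\phi$ remains for any subpolynomial time.

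### 1.1 RELATED WORK

For static graphs, recursive sparsest cut gives an $O(\sqrt{\log n})$-approximation, and a constant ratio is hard under the Small Set Expansion Hypothesis (Charikar & Chatziafratis, 2017). Manghiuc & Sun (2021) and Laenen et al. (2023) obtained ratios polynomial in $k$ under spectral clusterability assumptions. Computational hardness does not tell us how much a good tree must change after an update. We know of no earlier published lower bound of that kind for Dasgupta's cost on well-clustered graphs.

Two lower bounds for neighboring problems are closest to ours. Tseng et al. (2022) showed that one edge update can change $\Omega(n)$ pointers of an agglomerative dendrogram. There the linkage rule prescribes the tree, whereas we allow any tree of nearly optimal cost. Henzinger et al. (2023) proved recourse lower bounds for approximate balanced partitions. Bounds for flat partitions do not transfer directly to trees, where a few pointer changes can move many vertices.

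Our first construction is related to lower bounds for vertex sparsifiers. The use of high-dimensional geometry in that setting goes back to Charikar et al. (2010) and Makarychev & Makarychev (2010). For contraction-based sparsifiers on $r$ terminals, Chen & Tan (2024) showed that preserving cuts within $1+\delta$ needs $r^{\tilde\Omega(1/\delta)}$ vertices. Chen et al. (2026) ruled out constant quality for flows up to a size of the form $r^{1+o(1)}$. We need a statement about cuts, with an arbitrarily large constant loss and a polynomial gap in size, and we prove it directly.

### 1.2 OUR CONTRIBUTION

We bound the *recourse*, which is the number of parent pointers that an algorithm changes. It is a lower bound on the update time of any algorithm that stores its tree explicitly. All graphs in the table are weighted.

| | Clusters | Inner conductance | Ratio | Recourse per update |
|---|---|---|---|---|
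| BCA | $k$ | $\phi$ | $O(k/\phi)$ | $O(1)$ |
| Theorem 1 (even offline; large $\alpha$, $n\ge2^{\alpha^{12}}$) | $1$ | $2^{-O(\alpha^2\log^4\alpha)}$ | $\alpha$ | $n^{\Omega(1/(\alpha\log\alpha)^2)}$ |
| Theorem 2 (online; large $k$, $n\ge k^5$) | $k$ | $1/3$ | $10^{-6}k$ | $\Omega(\log n/\log k)$ |

Theorem 1 is the main result. Its graph is a fine grid on a high-dimensional torus. By updating edges on a much coarser grid, the adversary forces every good tree to cut the torus into stripes in a chosen direction, with a boundary of nearly minimum size. An algorithm with low recourse must assemble all these cuts from one small collection of pieces. Using the heat flow and Fisher information, we show that the number of pieces must far exceed the number of updates.

Theorem 2 uses a simpler graph with $\Theta(\log_k n)$ weight scales. One batch of updates forces a separate repair at most of these scales.

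The results have limits. We do not show that the full product $k/\phi$ is necessary. The theorems also do not cover unweighted graphs, or data structures that represent the tree only implicitly.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $G=(V,E,w)$ be a weighted graph. We write $w(S,S')$ for the weight between disjoint sets, $\deg(v)$ for the weighted degree, and $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. The inner conductance of $C\subseteq V$ is
$$\phi^{\rm in}(C)=\min_{\emptyset\ne S\subsetneq C}\frac{w(S,C\setminus S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(C\setminus S)\}},$$
with volumes measured in $G$. It equals $1$ for a singleton by convention. We call $G$ *$(k,\phi)$-clustered* if $V$ has a partition into at most $k$ sets of inner conductance at least $\phi$. This is the assumption under which BCA is analyzed. We write $\log$ for $\log_2$ and $[k]$ for $\{1,\dots,k\}$.

Let $\mathbb T=\mathbb R/\mathbb Z$. Integrals over $\mathbb T^d$ use the uniform probability measure. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$. The noise sensitivity of $f:\mathbb T^d\to\{0,1\}$ is
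$$\mathsf{NS}_t(f)=\Pr\big[f(x)\ne f(x+\sqrt t\,Z)\big],$$
where $x$ is uniform and independent of $Z$.

### 2.2 HIERARCHICAL CLUSTERING

An HC tree $T$ is a rooted binary tree with leaf set $V$. We identify a node with the set of leaves below it. Let $\rho_T(u,v)$ be the size of the smallest node containing $u$ and $v$. Then
$$\mathsf{COST}_G(T)=\sum_{\{u,v\}\in E}w(u,v)\,\rho_T(u,v),\qquad \mathsf{OPT}_G=\min_T\mathsf{COST}_G(T).$$
The tree is $\alpha$-approximate if its cost is at most $\alpha\,\mathsf{OPT}_G$.

An update inserts or deletes one weighted edge. A dynamic algorithm preprocesses the initial graph for free and holds an HC tree after each update. It may name internal nodes as it likes. The *recourse* of an update is the number of child–parent links of the old tree that are absent from the new one. In particular, moving a whole subtree has recourse $O(1)$. *Amortized recourse* is the expected total recourse divided by the number of updates.

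A randomized algorithm is *$\alpha$-approximate* if, for each fixed update sequence under consideration and each fixed time, its tree is $\alpha$-approximate with probability at least $2/3$. Both lower bounds use the following lemma. Its passage from a tree to a linear order is familiar from spanning trees of low crossing number (Chazelle & Welzl, 1989).

**Lemma 1.** *Let $T_0,\dots,T_m$ be successive trees on $V$ with total recourse $R$. Let each of $S_1,\dots,S_z$ be a node of one of these trees. Then the left-to-right leaf order of $T_0$ can be cut into at most $2(R+z)+1$ intervals such that every $S_j$ is a union of intervals.*

*Proof.* Mark each link of $T_0$ that is missing from some later tree. For each $j$, also mark the link from $S_j$ to its parent in its own tree, if this link belongs to $T_0$. At most $R+z$ links are marked.

Cut the order between two consecutive leaves whenever their path in $T_0$ uses a marked link. Each link lies on at most two such paths. A path without marked links is present in every $T_i$ and avoids the link above each $S_j$. Hence $S_j$ contains both of its ends or neither. □

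## 3 THE LOWER BOUND FOR A SINGLE CLUSTER

In this section we show that every fixed ratio requires polynomial recourse on some family of weighted graphs with constant conductance.

**Theorem 1.** *There are constants $c>0$ and $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, some $\phi=2^{-O(\alpha^2\log^4\alpha)}$ has the following property. For every $n\ge2^{\alpha^{12}}$ there are arbitrarily long update sequences on at most $n$ vertices such that:*

1. *every graph in the sequence is $(1,\phi)$-clustered and has integer weights at most $n^3$;*
2. *every $\alpha$-approximate algorithm, even one that knows the sequence in advance, has amortized recourse at least $n^{c/(\alpha\log\alpha)^2}$.*

### 3.1 SIGNIFICANCE OF THEOREM 1

**Comparison with BCA.** For fixed $\alpha$, the conductance does not depend on $n$. On these instances BCA therefore achieves a constant ratio in constant time, while the smaller constant $\alpha$ requires polynomial time.

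**Dependence on conductance.** Suppose an algorithm has recourse $n^{o(1)}$ for each fixed $\phi$. Solving for $\alpha$ shows that its ratio on weighted $(1,\phi)$-clustered graphs is
$$\Omega\left(\frac{\sqrt{\log(1/\phi)}}{(\log\log(1/\phi))^2}\right)\qquad\text{as }\phi\to0.$$

**General weighted graphs.** The choice $\alpha=(\log n)^{1/12}$ gives recourse at least $2^{(\log n)^{5/6-o(1)}}$. So polylogarithmic recourse forces a ratio above $(\log n)^{1/12}$, regardless of running time.

### 3.2 THE CONSTRUCTION

Let $q\ge2$ be the least power of two with $q\ge100\alpha\log q$, so that $q=\Theta(\alpha\log\alpha)$. By the choice of $\alpha_0$ we may assume that $q$ is large. Set
$$J=q^2\log^2q,\qquad \epsilon=2^{-J},\qquad s=q^9,\qquad K=q^2,\qquad t_0=\epsilon^2/s.$$
Let $d$ be the largest multiple of $s$ with $2dJ\le\log n$. Since $4sJ\le\alpha^{12}$, we have $d\ge2s$ and $\log n\le3dJ$.

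**Directions.** Divide the $d$ coordinates into blocks of size $s$. A *direction* is a vector with entries $\pm1$ on one block and $0$ elsewhere. The set $\Theta$ of directions has size $2^sd/s\le2^d$. For $\theta\in\Theta$ and $x\in\mathbb T^d$, the value $\langle\theta,x\rangle\in\mathbb T$ is well defined.

**Vertices.** There are four kinds:

- the set $X$ of *fine cubes* in the grid of side $\epsilon/s$ on $\mathbb T^d$;
- the set $Y$ of *coarse cubes* in the grid of side $1/(sK^2)$;
- a set $H=\{0,\dots,K-1\}$ of *hubs*;
- an *apex* $o$.

Both side lengths are powers of two, and the fine grid refines the coarse one. We have $|Y|=q^{13d}$. The total number $N$ of vertices satisfies $N\le\frac43|X|\le2^{2dJ}\le n$.

For a direction $\theta$, the *phase* of a cube is $\langle\theta,a\rangle\bmod1$, where $a$ is its lowest corner. The phase of hub $j$ is $j/K$.

**Edges.** The graph $G_\theta$ has the following edges.

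1. *Noise edges.* The weight between two distinct fine cubes is the probability that one contains $x$ and the other contains $x+\sqrt{t_0}Z$, for uniform $x$.
2. *Cube edges.* Each fine cube is joined to the coarse cube containing it, with weight $K\epsilon/|X|$.
3. *Hub edges.* Each coarse cube with phase in $[j/K,(j+1)/K)$ is joined to hub $j$, with weight $K\epsilon/|Y|$.
4. *Apex edges.* For $C\in\{X,Y,H\}$, each vertex of $C$ is joined to $o$ with weight $\epsilon/|C|$.

We round each weight up to a multiple of $N^{-3}$. Multiplying by $N^3$ then gives integer weights at most $n^3$, and changes neither ratios nor conductances. We work with the weights before this multiplication.

**Updates.** Only the hub edges depend on $\theta$. To pass from $G_\theta$ to $G_{\theta'}$, delete the old hub edges and insert the new ones. A *round* visits every $G_\theta$ once, and takes $2|Y||\Theta|\le q^{14d}$ updates. The update sequence consists of any number of rounds.

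### 3.3 PROOF OF THEOREM 1

We say that $f:\mathbb T^d\to\{0,1\}$ *follows* $\theta$ if there is a function $g:\mathbb T\to\{0,1\}$, constant on each arc $[j/K,(j+1)/K)$, such that
$$\mathsf{NS}_{t_0}(f)\le q\epsilon,\qquad \frac14\le\int_{\mathbb T}g\le\frac34,\qquad \int\big|f(x)-g(\langle\theta,x\rangle)\big|\,dx\le\frac1{100}.\tag{1}$$
The proof uses two lemmas, proved in Appendix A, and a proposition, proved in Appendix B.

**Lemma 2.** *Every graph in the update sequence is $(1,\epsilon/4)$-clustered. Moreover, $\mathsf{OPT}_{G_\theta}\le22\,\epsilon N\log q$ for every $\theta$.*

**Lemma 3.** *Every $\alpha$-approximate tree of $G_\theta$ has a node $S$ such that the indicator of the union of the fine cubes in $S$ follows $\theta$.*

**Proposition 1.** *There is an absolute constant $c_1>0$ such that the following holds for large $q$. Partition $\mathbb T^d$ into $M$ measurable parts. Suppose that, for at least half of the directions $\theta$, the indicator of some union of parts follows $\theta$. Then $\log M\ge c_1dJ/q^2$.*

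*Proof of Theorem 1.* Lemma 2 gives the first item with $\phi=\epsilon/4=2^{-O(\alpha^2\log^4\alpha)}$.

Consider one round, and let $R$ be its total recourse. Call $\theta$ successful if the tree held at the visit to $G_\theta$ is $\alpha$-approximate. The expected fraction of unsuccessful directions is at most $1/3$. So, with probability at least $1/3$, at least half of the directions are successful.

On this event, take the node given by Lemma 3 for each successful direction, and apply Lemma 1. Restricting the intervals to $X$ gives a partition of $\mathbb T^d$ that satisfies the hypothesis of Proposition 1. Hence
$$2(R+|\Theta|)+1\ge2^{c_1dJ/q^2}=q^{c_1d\log q}.$$
Recall that $|\Theta|\le2^d$ and that a round has at most $q^{14d}$ updates. For large $q$, the amortized recourse is therefore at least
$$\frac{\mathbb E[R]}{q^{14d}}\ge q^{(c_1/2)d\log q}=2^{c_1dJ/(2q^2)}\ge n^{c_1/(6q^2)}.$$
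Since $q=\Theta(\alpha\log\alpha)$, the second item follows. □

## 4 THE LOWER BOUND FOR $k$ CLUSTERS

We now fix the inner conductance at $1/3$ and let the number of clusters grow. Here the algorithm is online, so its tree does not depend on future updates.

**Theorem 2.** *For every sufficiently large $k$ and every $n\ge k^5$, there are distributions on arbitrarily long update sequences on at most $n$ vertices such that:*

1. *every graph is both $(k,1/3)$-clustered and $(1,n^{-2})$-clustered, and has integer weights at most $n^2$;*
2. *every online $10^{-6}k$-approximate algorithm has amortized recourse at least $\frac1{200}\log_kn$.*

### 4.1 SIGNIFICANCE OF THEOREM 2

**Corollary 1.** *Fix $r\ge1$. An online algorithm with amortized recourse at most $r$ has ratio $\Omega(k)$ on weighted $(k,1/3)$-clustered graphs. For sufficiently small $\phi$, it also has ratio $\phi^{-\Omega(1/r)}$ on weighted $(1,\phi)$-clustered graphs.*

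*Proof.* Apply Theorem 2 with $n=k^{\lceil201r\rceil}$. For the second claim, take the largest $k$ for which $n^{-2}\ge\phi$. □

Together with BCA, this shows that the best ratio for explicit trees with constant update time is $\Theta(k)$ at inner conductance $1/3$. A polynomial dependence on $1/\phi$ is also unavoidable at that speed.

### 4.2 THE CONSTRUCTION

Let $p=2k^2$, and let $L$ be the largest integer with $4k^{L+2}\le n$. Then $L>\log_kn-4\ge\frac15\log_kn$. For $0\le h\le L$, put
$$n_h=pk^h,\qquad w_h=k^{2(L-h)},\qquad U=n_L^2.$$
Note that $w_hn_h^2=U$ for every $h$.

There are $k$ hubs, joined in a path by edges of weight $1$. There are also $p$ complete $k$-ary trees of depth $L$, which we call *strands*. The vertices at level $h$ are the $n_h$ pairs $(a,y)$ with $a\in[p]$ and $y\in[k]^h$. The total number of vertices is at most $2n_L\le n$.

Given $\pi:[p]\to[k]$, the graph $G_\pi$ makes hub $\pi(a)$ the parent of the root of strand $a$. Every level-$h$ vertex is joined to its parent with weight $w_h$. For a vertex $v$ in strand $a$, write $\pi(v)=\pi(a)$.

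Each *batch* of updates draws a fresh uniform $\pi$ and reattaches the strands one at a time. A new hub edge is inserted before the old one is deleted. A batch has at most $4k^2$ updates.

**Lemma 4.** *Every graph in the sequence satisfies the first item of Theorem 2. If $\pi$ assigns at most $2p/k$ strands to each hub, then $\mathsf{OPT}_{G_\pi}\le7LU/k$.*

The proof is in Appendix C.

### 4.3 PROOF OF THEOREM 2

Fix a batch. Let $T_0$ and $T$ be the trees before and after it, and let $R$ be its recourse. The new map $\pi$ is independent of $T_0$. Below, a *random position* means a uniform $h\in[L]$ followed by a uniform $y\in[k]^h$. Terms $o(1)$ tend to zero as $k\to\infty$.

**Neighbors in the old tree receive unrelated hubs.** For each position $y$, list the $p$ vertices $(a,y)$ in the leaf order of $T_0$. Pair the first with the second, the third with the fourth, and so on. This gives $k^2$ pairs.

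Given a partition of the hubs, call a pair $\{v,v'\}$ *trapped* if $\pi(v)$ and $\pi(v')$ lie in a common class of size at most $k/20$. For a fixed position and partition, the pairs are trapped independently, each with probability at most $1/20$.

Call $y$ *bad* if some partition traps more than a tenth of its pairs. By Hoeffding's inequality, this has probability at most $k^ke^{-k^2/200}=o(1)$. By Markov's inequality and a Chernoff bound, with probability $1-o(1)$ the map $\pi$ has both of these properties:

- a random position is bad with probability at most $1/10$;
- each hub receives at most $2p/k=4k$ strands.

With probability at least $1/2$, these properties hold and $T$ is $10^{-6}k$-approximate. We show that $R\ge Lk^2/5$ on this event.

**Most vertices are close to their hubs in the new tree.** Let $b_j$ be the average of $\rho_T(v,\mathrm{parent}(v))/n_j$ over level $j$, where parents are taken in $G_\pi$. The parent edges of level $j$ cost $Ub_j$ in total. Lemma 4 therefore gives $\sum_jb_j\le7\cdot10^{-6}L$.

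The function $\rho_T$ satisfies the triangle inequality. So the average of $\rho_T(v,\pi(v))/n_h$ over level $h$ is at most $\sum_{j\le h}b_jk^{j-h}$. For a uniform $h\in[L]$ and a uniform vertex $v$ at that level, we obtain
$$\mathbb E\big[\rho_T(v,\pi(v))/n_h\big]\le14\cdot10^{-6}.\tag{2}$$

For $0\le h\le L$, let $A_{i,h}$ be the largest node of $T$ that contains hub $i$ and has size at most $n_h/500$. For fixed $h$, any two of these nodes are equal or disjoint, so they induce a partition of the hubs. Put $A_h=\bigcup_iA_{i,h}$. Then $A_{h-1}\subseteq A_h$ and $|A_{h-1}|\le n_h/500$.

Call $A_{i,h}$ *crowded* if it contains more than $k/20$ hubs. For each $h$, the crowded nodes have total size at most $20n_h/500$. Call a vertex $v$ at level $h\ge1$ *settled* if $v\in A_{\pi(v),h}$, this node is not crowded, and $v\notin A_{h-1}$. By Markov's inequality, the random vertex in (2) is unsettled with probability at most
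$$0.007+0.04+0.002<1/20.$$

**Counting intervals.** Apply Lemma 1 to the at most $2kL$ nodes $A_{i,h}$. Let $M_h$ be the number of resulting intervals inside $A_h\setminus A_{h-1}$. These sets are disjoint for different $h$, so
$$\sum_{h=1}^LM_h\le2(R+2kL)+1.\tag{3}$$

Call a pair at level $h$ *useful* if both its vertices are settled and it is not trapped by the partition induced by the nodes $A_{i,h}$. A uniform pair at a random position is useful with probability at least $1-\frac1{10}-\frac1{10}-\frac2{20}\ge\frac12$.

The two vertices of a useful pair lie in disjoint nodes $A_{i,h}$ and $A_{i',h}$. Hence the interval containing its left vertex lies inside $A_h\setminus A_{h-1}$ and ends before its right vertex. Different useful pairs at one position thus give different intervals, so a position at level $h$ has at most $M_h$ useful pairs. Averaging gives $\sum_hM_h\ge Lk^2/2$, and (3) yields $R\ge Lk^2/5$ for large $k$.

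Each batch therefore has expected recourse at least $Lk^2/10$ and at most $4k^2$ updates. The amortized recourse is at least $L/40\ge\frac1{200}\log_kn$. □

## A OMITTED DETAILS FROM SECTION 3

### A.1 PROOF OF LEMMA 2

**Conductance.** Before rounding, the degrees of a fine cube, a coarse cube and a hub are always at most
$$\frac{2+K\epsilon+\epsilon}{|X|},\qquad\frac{2K\epsilon+\epsilon}{|Y|},\qquad K\epsilon+\frac\epsilon K,$$
respectively. Since $K^2\epsilon\le1$, each vertex of $C\in\{X,Y,H\}$ has degree at most $3/|C|$. Rounding adds at most $N^{-2}\le1/|C|$.

So every vertex other than $o$ sends at least an $\epsilon/4$ fraction of its degree to $o$. The side $S$ of any cut that excludes $o$ then satisfies $w(S,V\setminus S)\ge(\epsilon/4)\mathrm{vol}(S)$.

**Cost.** We build a tree from the top, using the unrounded weights at first.

*Stage 1.* Split off $o$. This costs $3\epsilon N$.

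*Stage 2.* Split successively by the first $\log K$ binary digits of the phase. On either grid, the phases are equidistributed over the multiples of the side length. After $\ell$ splits, each node therefore contains a $2^{-\ell}$ fraction of each of $X$, $Y$ and $H$. No hub edge is cut in this stage.

Consider the noise edge generated by $x$ and $x+\sqrt{t_0}Z$. The phases of both ends are within $\epsilon(1+|Z'|)$ of $\langle\theta,x\rangle$, where $Z'=\langle\theta,Z\rangle/\sqrt s$ is standard normal. The first $\ell$ digits can differ only if $\langle\theta,x\rangle$ is this close to a multiple of $2^{-\ell}$. That has probability at most $4\cdot2^\ell\epsilon$.

Likewise, both ends of the cube edge at $x$ have phases within $K^{-2}$ of $\langle\theta,x\rangle$. The cube edges cut by the first $\ell$ digits thus weigh at most $K\epsilon\cdot2^{\ell+1}K^{-2}\le2^\ell\epsilon$.

The $\ell$-th split therefore costs at most $5\cdot2^\ell\epsilon\cdot2^{1-\ell}N=10\epsilon N$. The whole stage costs at most $20\epsilon N\log q$.

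*Stage 3.* Each current node has size at most $N/K$ and contains one hub. Split off that hub. The total cost is at most $K\epsilon\cdot N/K=\epsilon N$.

*Stage 4.* Choose $J$ coordinates outside the support of $\theta$, which is possible because $d-s\ge J$. Split successively by the leading binary digit of each. The $i$-th split acts on nodes of size at most $2^{1-i}N/K$. It cuts no cube edges, and it cuts noise edges of weight at most $2\sqrt{t_0}\le2\epsilon$. The stage costs at most $4\epsilon N/K\le\epsilon N$.

*Stage 5.* The remaining nodes have size at most $\epsilon N/K$, and the remaining edges weigh at most $2$ in total. Any completion costs at most $\epsilon N$.

Finally, rounding adds at most $N^2\cdot N^{-3}\cdot N\le\epsilon N$. The total is at most $(20\log q+7)\epsilon N\le22\epsilon N\log q$. □

### A.2 PROOF OF LEMMA 3

Walk down from the root, always entering the child with more fine cubes, and stop at the first node $S$ with $|S\cap X|\le\frac23|X|$. This standard step also appears as Lemma 5 of Anonymous (2027). We have $|S\cap X|\ge|X|/3\ge N/4$. Every edge leaving $S$ has $\rho_T\ge N/4$, so Lemma 2 gives
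$$w(S,V\setminus S)\le88\alpha\epsilon\log q\le q\epsilon.$$

Let $f$ be the indicator of the union of the fine cubes in $S$. The noise edges leaving $S$ weigh at least $\mathsf{NS}_{t_0}(f)$. This proves the first condition in (1).

Set $g=1$ on $[j/K,(j+1)/K)$ if hub $j$ lies in $S$, and $g=0$ there otherwise. For uniform $x$, consider the two-edge path from its fine cube through its coarse cube to a hub. Each cube edge or hub edge lies on this path with probability at most its weight divided by $K\epsilon$. So the path is cut with probability at most $q/K=1/q$.

The hub at the end of the path corresponds to the arc containing $\langle\theta,x\rangle$, unless $\langle\theta,x\rangle$ is within $K^{-2}$ of a multiple of $1/K$. This exception has probability at most $2/K$. Hence $\int|f(x)-g(\langle\theta,x\rangle)|\,dx\le2/q$. Since $\int f\in[1/3,2/3]$, the other two conditions in (1) hold for large $q$. □

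## B PROOF OF PROPOSITION 1

We first find a scale at which the partition carries little local information on half of the torus. On that half, smoothed unions of parts have small derivatives in a typical direction. We then show that a function following $\theta$ must, on average, have a large derivative in direction $\theta$ on that same half.

Terms $o(1)$ tend to zero as $q\to\infty$, uniformly in $d$. Write $P_tf(x)=\mathbb E f(x+\sqrt tZ)$. For bounded $f$, differentiating the Gaussian density gives
$$\sqrt t\,\nabla P_tf(x)=\mathbb E\big[Zf(x+\sqrt tZ)\big].\tag{4}$$

Call $\theta$ *good* if the indicator of some union of parts follows it. Call a block *rich* if at least a quarter of its $2^s$ directions are good. At least a third of the blocks are rich, since otherwise the fraction of good directions would be below $\frac13+\frac23\cdot\frac14=\frac12$.

### B.1 CHOOSING A SCALE AND A BLOCK

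Discard parts of measure zero. For each remaining part $A_i$, the function $p_i=P_t\mathbf 1_{A_i}$ is smooth and positive. For fixed $x$, let $I$ be the index of the part containing $x+\sqrt tZ$, and put $m=\mathbb E[Z\mid I]$. By (4),
$$\Sigma_t(x):=\mathbb E[mm^\top]=t\sum_i\frac{\nabla p_i\,\nabla p_i^\top}{p_i}.$$
This is $t$ times the Fisher information matrix of $I$ with respect to $x$. Jensen's inequality gives $0\preceq\Sigma_t(x)\preceq\mathrm{Id}$.

The entropy $\mathcal H(t)=-\int\sum_ip_i\ln p_i$ lies in $[0,\ln M]$. Using $\partial_tp_i=\frac12\Delta p_i$ and integrating by parts, we get de Bruijn's identity (Stam, 1959) in the form
$$\mathcal H'(t)=\frac1{2t}\int\operatorname{tr}\Sigma_t.$$
Integrate this over $[t_0,t_0/\epsilon]$, where $\int dt/t=J\ln2$. Some $t$ in this range must satisfy $\int\operatorname{tr}\Sigma_t\le2(\log M)/J$. Fix this $t$, and note that
$$\epsilon\le\sqrt{st}\le\sqrt\epsilon.\tag{5}$$

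Write $\Sigma=\Sigma_t$, and let $\Sigma^B$ be its principal submatrix on a block $B$. There are at least $d/(3s)$ rich blocks, so one of them satisfies
$$\int\operatorname{tr}\Sigma^B\le\gamma s,\qquad\text{where }\gamma=\frac{6\log M}{dJ}.$$
Fix this block. Let $\chi$ be the indicator of $\{x:\operatorname{tr}\Sigma^B(x)\le2\gamma s\}$. By Markov's inequality, $\int\chi\ge1/2$. Note that $\chi$ does not depend on any direction.

We write $\mathbb E'_\theta$ for $2^{-s}$ times the sum over the good directions on $B$. Its total mass is between $1/4$ and $1$. On nonnegative quantities it is at most the expectation over a uniform sign vector on $B$.

### B.2 AN UPPER BOUND ON DIRECTIONAL DERIVATIVES

For each good $\theta$ on $B$, choose $f$ and $g$ as in (1), with $f$ the indicator of a union of parts. Define
$$u=P_tf,\qquad\omega=u(1-u),\qquad h=3u^2-2u^3,\qquad D_\theta=\frac1s\langle\theta,\nabla\rangle.$$
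The functions $f,g,u,\omega,h$ depend on $\theta$, and all take values in $[0,1]$.

By the symmetry of the noise and Parseval's identity,
$$\mathsf{NS}_t(f)=2\int f(1-P_tf)=2\sum_{\xi\in\mathbb Z^d}|\hat f(\xi)|^2\big(1-e^{-2\pi^2t|\xi|^2}\big).$$
So $\mathsf{NS}_t(f)$ is nondecreasing in $t$, and $\int\omega=\frac12\mathsf{NS}_{2t}(f)$. Dividing a segment into $j$ equal steps shows that $\mathsf{NS}_{j^2t_0}(f)\le j\,\mathsf{NS}_{t_0}(f)$. Taking $j=\lceil\sqrt{2t/t_0}\rceil\le3\sqrt{t/t_0}$ gives
$$\int\omega\le2q\sqrt{st}.\tag{6}$$

The value $f(x+\sqrt tZ)$ is determined by $I$, and its variance is at most $1/4$. For any vector $v$, equation (4) and the Cauchy–Schwarz inequality give
$$\sqrt t\,|\langle v,\nabla u\rangle|=\Big|\mathbb E\big[(f(x+\sqrt tZ)-u(x))\langle v,m\rangle\big]\Big|\le\tfrac12\sqrt{v^\top\Sigma v}.$$
Since $\nabla h=6\omega\nabla u$, it follows that
$$|\langle v,\nabla h\rangle|\le\frac{3\omega}{\sqrt t}\sqrt{v^\top\Sigma v}.\tag{7}$$
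Using $\Sigma\preceq\mathrm{Id}$ together with (5) and (6), we obtain in particular
$$|\nabla h|\le\frac1{\sqrt t},\qquad|D_\theta h|\le\frac1\epsilon,\qquad\int|\nabla h|\le6q\sqrt s.\tag{8}$$

Next we bound $\theta^\top\Sigma\theta$ by the standard Gaussian linearization (see Hsu et al., 2012). Let $A$ be a symmetric $s\times s$ matrix with eigenvalues $\lambda_i\in[0,1]$. For a uniform sign vector $\theta$ and an independent standard Gaussian $Z_B$ in $\mathbb R^s$,
$$\mathbb Ee^{\theta^\top A\theta/4}=\mathbb Ee^{\langle A^{1/2}Z_B,\theta\rangle/\sqrt2}\le\mathbb Ee^{Z_B^\top AZ_B/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le e^{\operatorname{tr}A/2}.$$
Hence, at each $x$ with $\chi(x)=1$, we have $\theta^\top\Sigma\theta\le4\gamma s+8J$ except with probability at most $e^{-2J}\le\epsilon^2$ over $\theta$.

For the exceptional pairs $(x,\theta)$ we use $|D_\theta h|\le1/\epsilon$. For the others we use (7) and then (6). This yields
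$$\mathbb E'_\theta\int\chi\,|D_\theta h|\le6q\sqrt{4\gamma+8J/s}+\epsilon.\tag{9}$$

### B.3 A LOWER BOUND ON DIRECTIONAL DERIVATIVES

Put $\mu=\int_{\mathbb T}g$ and $\bar g(x)=g(\langle\theta,x\rangle)$. We have $|h-u|=\omega|1-2u|\le\omega$, and $\|u-f\|_1=\mathsf{NS}_t(f)\le2\int\omega$. By (1), (5) and (6),
$$\|h-\bar g\|_1\le6q\sqrt\epsilon+\frac1{100}\le\frac1{64}.$$
Since $(\bar g-\mu)^2\ge1/16$ everywhere and $\int\chi\ge1/2$, it follows that
$$\int\chi\,(\bar g-\mu)(h-\mu)\ge\frac1{32}-\frac1{64}=\frac1{64}.\tag{10}$$

The function $y\mapsto\int_0^y(g-\mu)$ has period one. We may therefore define on $\mathbb T^d$
$$\zeta(x)=\int_0^{\langle\theta,x\rangle}(g-\mu),\qquad W=\zeta\cdot(h-\mu).$$
Both functions are Lipschitz and bounded by $1$ in absolute value, and $|\nabla\zeta|\le\sqrt s$. Almost everywhere,
$$D_\theta W=(\bar g-\mu)(h-\mu)+\zeta\,D_\theta h.\tag{11}$$

The integral of $D_\theta W$ over the whole torus is zero. The next lemma says that, on average over $\theta$, it nearly vanishes on the support of $\chi$ as well. The idea that derivatives in many directions cannot concentrate on one set is in the spirit of Alberti's rank-one theorem (Alberti, 1993). The proof does not use that theorem.

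**Lemma 5.** $\mathbb E'_\theta\left|\int\chi\,D_\theta W\right|=o(1)$.

*Proof.* Let $Q_\tau F(x)=\mathbb EF(x+\sqrt\tau Z_B)$, where $Z_B$ is standard Gaussian on the coordinates of $B$ and zero elsewhere. These operators form a self-adjoint semigroup that commutes with $D_\theta$. As in (4), the gradient of $Q_\tau\chi$ in the coordinates of $B$ has norm at most $1/\sqrt\tau$. Decompose
$$\chi=Q_1\chi+\sum_{j=1}^{6J}\big(Q_{2^{-j}}\chi-Q_{2^{1-j}}\chi\big)+\big(\chi-Q_{\epsilon^6}\chi\big).$$
We integrate each term against $D_\theta W$.

*The first term.* Integration by parts gives
$$\left|\int Q_1\chi\cdot D_\theta W\right|\le\|D_\theta Q_1\chi\|_\infty\le1/\sqrt s.$$

*The middle terms.* For $\tau=2^{-j}$, self-adjointness and integration by parts give
$$\int(Q_\tau\chi-Q_{2\tau}\chi)\,D_\theta W=-\int(D_\theta Q_\tau\chi)\,(W-Q_\tau W).\tag{12}$$
By (8), $\int|\nabla W|\le\sqrt s+6q\sqrt s\le7q\sqrt s$. Integrating along segments and using translation invariance, we get
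$$\|W-Q_\tau W\|_1\le\sqrt\tau\int\mathbb E|\langle\nabla W,Z_B\rangle|\le7q\sqrt{s\tau}.$$
Also, $|W-Q_\tau W|\le2$ everywhere.

Fix $x$. The gradient of $Q_\tau\chi$ at $x$ does not depend on $\theta$. By Hoeffding's inequality,
$$|D_\theta Q_\tau\chi(x)|\le\frac{\sqrt{8J}}{s\sqrt\tau}$$
except with probability at most $2e^{-4J}$ over $\theta$. For every $\theta$, the same quantity is at most $1/\sqrt{s\tau}\le2^{3J}$. Thus $\mathbb E'_\theta$ of the absolute value of (12) is at most
$$7q\sqrt{8J/s}+4\cdot2^{3J}e^{-4J}.$$
The sum over the $6J$ values of $j$ is $O(qJ^{3/2}/\sqrt s)+o(1)$. This is $o(1)$, because $qJ^{3/2}/\sqrt s=(\log^3q)/\sqrt q$.

*The last term.* Write $F=D_\theta W$. By self-adjointness, this term contributes at most $\|F-Q_{\epsilon^6}F\|_1$. We bound how much each factor in (11) changes under translation by a vector $z$.

- Since $g$ has at most $K$ jumps, $\|\bar g-\bar g(\cdot+z)\|_1\le K\sqrt s\,|z|$.
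- The function $h$ is $t^{-1/2}$-Lipschitz, and $\zeta$ is $\sqrt s$-Lipschitz.
- Differentiating the Gaussian density twice shows that the second derivatives of $u$ along unit vectors are at most $2/t$ in absolute value. So $D_\theta h$ is $O(1/t)$-Lipschitz.

All factors in (11) are bounded by $1$, except that $|D_\theta h|\le1/\epsilon$. Since $1/t\le s/\epsilon^2$, we obtain $\|F-F(\cdot+z)\|_1=O(s\epsilon^{-2}|z|)$. Averaging over $z=\epsilon^3Z_B$ gives
$$\|F-Q_{\epsilon^6}F\|_1=O(s^{3/2}\epsilon)=o(1).\qquad\square$$

### B.4 COMPLETING THE PROOF

By (10), (11) and $|\zeta|\le1$, every good direction on $B$ satisfies
$$\int\chi\,|D_\theta h|\ge\frac1{64}-\left|\int\chi\,D_\theta W\right|.$$
Apply $\mathbb E'_\theta$, which has mass at least $1/4$. Lemma 5 and (9) then give
$$6q\sqrt{4\gamma+8J/s}\ge\frac1{256}-o(1).$$
Since $q^2J/s=o(1)$, this forces $\gamma=\Omega(1/q^2)$. Hence $\log M=\gamma dJ/6=\Omega(dJ/q^2)$. □

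## C OMITTED DETAILS FROM SECTION 4

*Proof of Lemma 4.* Form one cluster from each hub and its strands. A strand that temporarily has two hubs may be assigned to either.

Consider a level-$h$ vertex together with its descendants. Its parent edge contributes $w_h$ to the volume of this set. A possible second hub edge contributes another $w_h$. The edges below it contribute at most $2\sum_{j\ge1}k^jk^{-2j}w_h\le w_h$. So the volume is at most $3w_h$.

Let $S$ be a subset of a cluster $C$ that excludes the hub. Every vertex of $S$ is equal to, or descends from, a vertex of $S$ whose parent lies in $C\setminus S$. Summing the bound above over the latter vertices gives $\mathrm{vol}(S)\le3w(S,C\setminus S)$. Hence $\phi^{\rm in}(C)\ge1/3$.

The whole graph is connected and has positive integer weights. Its volume is at most
$$2\Big(\sum_hn_hw_h+w_0+k\Big)\le6pk^{2L}\le n_L^2\le n^2.$$
So all weights are at most $n^2$, and the graph is $(1,n^{-2})$-clustered.

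For the cost bound, first separate the $k$ clusters. The path on the hubs costs at most $2kn_L\le U/k$. Inside each cluster, split off level $L$, then level $L-1$, and so on, and complete the tree arbitrarily. The parent edge of a level-$h$ vertex is then cut in a node of size at most
$$1+\frac2k\sum_{j\le h}n_j\le\frac{3n_h}k.$$
Each level therefore costs at most $3w_hn_h^2/k=3U/k$. The total is at most $(3L+4)U/k\le7LU/k$. □
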